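# Sharp Limits of Spectral Acceleration for Entropic Optimal Transport with Uniform Marginals, via Continued Fractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many low frequency modes a Sinkhorn–Newton method must treat to reach the asymptotic rate $1-\gamma$ for every cost and every temperature, when the marginals are uniform on $n\le m$ points. Up to absolute constants, the answer is an explicit function of the continued fraction of $m/n$. The upper bound uses exact Hessian eigenvectors. The lower bound holds for every fixed subspace, on an open set of planar point clouds with quadratic cost at low temperature. Counting the constant mode, the answer is $n$ if $n$ divides $m$, of order $\min\{n,1+n^2\gamma\}$ if $m=n+1$, and of order $1+n\sqrt{\gamma\log(e/\gamma)}$ for consecutive Fibonacci numbers. We also show that, for almost all coprime sizes, the worst-case spectral gap of the plain Sinkhorn algorithm is asymptotic to $\pi^2/(2nm\log n)$.

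## 1. Introduction

Entropic optimal transport (EOT) is usually computed with the Sinkhorn–Knopp (SK) algorithm (Cuturi, 2013; Peyré and Cuturi, 2019). Its asymptotic rate is $\rho_1^2$, where $1=\rho_0>\rho_1\ge\rho_2\ge\cdots$ are the singular values of the normalized optimal plan. The gap $1-\rho_1^2$ can be exponentially small in the inverse temperature $1/\varepsilon$.

Chhaibi, Gratton and Vaiter (2025), hereafter CGV, follow each SK sweep by a Newton step on an $\ell$-dimensional subspace. When this subspace is spanned by the $\ell$ lowest modes of the Hessian, their algorithm SK–NR($\ell$) has rate $\rho_{\ell+1}^2$. They argue heuristically that a small $\ell$ already brings an exponential gain, and they conjecture that the spectrum accumulates at $\pm1$ as $\varepsilon\to0$. This leaves a basic question open.

> How large must $\ell$ be to guarantee the rate $1-\gamma$, whatever the cost and however low the temperature?

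We answer it for two uniformly weighted samples. The answer depends on how well the ratio of the sample sizes is approximated by simpler fractions.

**Related work.** The identification of the SK rate with $\rho_1^2$ goes back to Knight (2008). He (2026) recently turned it into a global bound for square matrices. Like the theorem of CGV, these results take the spectrum of the solution as an input.

A priori bounds on the rate usually depend on the temperature. The dependence is exponential in Franklin and Lorenz (1989), and polynomial in Chizat, Delalande and Vaškevičius (2024), who need a regular continuous marginal. Li et al. (2025) study the ill-conditioning of the discrete Hessian. Wang (2026) describes the SK trajectory as $\varepsilon\to0$ for a fixed instance.

The role of $\gcd(n,m)$ in the *support* of a plan is classical (Klee and Witzgall, 1968; Loukaki, 2022; Etkind and Lev, 2022). The support has at most $\gcd(n,m)$ connected components, so at most $\gcd(n,m)$ singular values can equal one. We know of no earlier sharp bound, free of cost and temperature, on how many can be close to one.

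Several of our tools are borrowed. Splitting a tree, symmetrizing each piece and testing sharpness on a star is the method of Friedlander (2005) for metric graphs. The extremality of the monotone plan for correlations is due to Hoeffding (1940). We also use the Hardy inequality of Muckenhoupt (1972) and Miclo (1999), and the optimality of spectral coarse spaces (Falgout and Vassilevski, 2004). Our arithmetic estimates are in the style of those for sums of reciprocals of fractional parts (Beresnevich, Haynes and Velani, 2020).

**Contributions.** All results concern uniform marginals on $n\le m$ points.

1. **An arithmetic law for slow modes.** The largest possible number of gaps $1-\rho_k^2$ below $\gamma$ lies between $\frac1{38}n\Phi$ and $72\,n\Phi$, where $\Phi$ is read off the continued fraction of $m/n$ (Theorem 3.2). Among vertices of the transport polytope, the maximum lies between $\lfloor n/(N+1)\rfloor$ and $n/N$ for an explicit integer $N$ (Theorem 3.1).

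2. **Exponentially slow modes.** At most $\gcd(n,m)-1$ nontrivial modes can be exponentially slow, and all others obey an explicit polynomial bound. For fixed finite samples, the conjectured accumulation at $\pm1$ fails unless $n$ divides $m$ (Theorem 3.3).

3. **The worst case of plain SK.** For coprime sizes, the worst gap is of order $1/(nm\log 2q)$, where $q\le n/2$ is the inverse of $\pm m$ modulo $n$. For almost all coprime sizes it is asymptotic to $\pi^2/(2nm\log n)$ (Theorem 3.4).

4. **The limits of SK–NR($\ell$).** The count in item 1, minus one, is the number of directions that are necessary for any fixed subspace and sufficient with exact modes (Theorem 4.1). For all sizes, a guaranteed asymptotic rate $1-\gamma$ requires $\ell+1\ge\frac1{46}\min\{n,\sqrt{nm\gamma}\}$.

**Notations.** For a real number $x$, we write $\{x\}$ for its fractional part and $\|x\|$ for its distance to the nearest integer. The Euclidean norm is $|\cdot|$, and $H_k=\sum_{s\le k}1/s$. We write $a\asymp b$ when $a/b$ lies between two positive absolute constants.

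## 2. Preliminaries on Entropic Optimal Transport between uniform samples

**Plans and regularization.** Fix integers $2\le n\le m$ and put
$$\theta=m/n,\qquad d=\gcd(n,m).$$
After multiplication by $m$, the couplings of the two uniform measures form the polytope of *plans*
$$\mathcal P=\{P\in\mathbb R_+^{n\times m}:\ P\mathbf 1=\theta\mathbf 1,\ P^T\mathbf 1=\mathbf 1\}.$$
The support of a plan is a bipartite graph on rows and columns. For a vertex of $\mathcal P$, this graph is a forest.

Given a cost $\mathcal C\in\mathbb R^{n\times m}$ and $\varepsilon>0$, the EOT plan $P_\varepsilon$ minimizes $\langle\mathcal C,P\rangle+\varepsilon\sum P_{ij}\log P_{ij}$ over $\mathcal P$. It is the only plan of the form $P_{ij}=\frac1n\exp((f_i^*+g_j^*-\mathcal C_{ij})/\varepsilon)$. If the unregularized problem has a unique minimizer $P_0$, then (Cominetti and San Martín, 1994)
$$P_\varepsilon-P_0=O(e^{-\kappa/\varepsilon})\quad\text{for some }\kappa>0.\tag{2.1}$$

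**Spectral gaps.** To any plan we attach $A=PP^T/\theta$ and $L=\theta(\mathrm{Id}-A)$. The matrix $L$ is a graph Laplacian:
$$\langle u,Lu\rangle=\theta|u|^2-|P^Tu|^2=\sum_{i<i'}(PP^T)_{ii'}\,(u_i-u_{i'})^2.\tag{2.2}$$
Let $1=\rho_0^2\ge\dots\ge\rho_{n-1}^2\ge0$ be the eigenvalues of $A$. The *gaps* are $\gamma_k=1-\rho_k^2$, and the eigenvalues of $L$ are $\lambda_k=\theta\gamma_k$.

For $P=P_\varepsilon$, these $\rho_k$ are those of CGV. The matrix $A$ is then the Jacobian of an SK sweep at $f^*$, and the Hessian of the semi-dual objective $Q_\varepsilon^{\rm semi}$ at $f^*$ is a negative multiple of $L$ (CGV, Lemma 3.2 and Appendix A).

For $\gamma\in(0,1]$, we study
$$\mathcal N(P,\gamma)=\#\{0\le k<n:\gamma_k<\gamma\},\qquad M(\gamma)=\max_{\mathcal C,\ \varepsilon>0}\mathcal N(P_\varepsilon,\gamma).$$
Both counts include the constant mode $k=0$.

**The staircase plan.** Let $S_{ij}$ be the length of $[(i-1)\theta,i\theta]\cap[j-1,j]$. The plan $S$ is the unique optimal plan for the quadratic cost between any real points $x_1<\dots<x_n$ and $y_1<\dots<y_m$.

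Since $\theta\ge1$, each column of $S$ meets at most two rows, which are consecutive. Its Laplacian is therefore that of a path:
$$\langle u,L_Su\rangle=\sum_{k=1}^{n-1}c_k(u_k-u_{k+1})^2,\qquad c_k:=\{k\theta\}(1-\{k\theta\}).\tag{2.3}$$
We use this definition of $c_k$ for all $k\ge1$. Note that $\frac12\|k\theta\|\le c_k\le\|k\theta\|$.

**Continued fractions.** Write $\theta=[a_0;a_1,\dots,a_R]$, with $a_R\ge2$ if $R\ge1$. The convergents $p_r/q_r$ are irreducible, and $1=q_0\le q_1<\dots<q_R=n/d$. We set $q_{R+1}=\infty$. It is classical (Khinchin, 1964) that
$$\frac1{2q_{r+1}}\le|q_r\theta-p_r|\le\frac1{q_{r+1}}\qquad(0\le r\le R).\tag{2.4}$$

## 3. Arithmetic insight into the ill-conditioning of EOT

**Key insight.** A set of $k$ rows carries mass $k\theta$, while each column absorbs mass one. Unless $k\theta$ is an integer, these rows must share a column with the other rows. This forces a conductance of at least $c_k$ across the cut, whatever the cost and the temperature.

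The slowest mode that fits on $N$ rows is thus governed by the path with conductances $c_1,\dots,c_N$. Define
$$\Lambda(N)=\min_{v\ne0,\ v_{N+1}=0}\frac{\sum_{k=1}^Nc_k(v_k-v_{k+1})^2}{\sum_{k=1}^Nv_k^2},\qquad N_*(t)=\min\{N\ge1:\Lambda(N)<t\}.$$
The function $\Lambda$ is nonincreasing and $\Lambda(n/d)=0$. Hence $N_*(t)\le n/d$ for all $t>0$.

**Theorem 3.1 (Structure of the worst case).** *Let $\gamma\in(0,1]$ and $t=\theta\gamma$.*

*(i) Every vertex $P$ of $\mathcal P$ satisfies $\mathcal N(P,\gamma)\le n/N_*(t)$. Every plan satisfies $\mathcal N(P,\gamma)\le 2n/N_*(2t)$.*

*(ii) There are $\varepsilon_0>0$ and a nonempty open set of configurations of $n+m$ points in $\mathbb R^2$ on which, for the squared Euclidean cost,*
$$\mathcal N(P_\varepsilon,\gamma)\ge\Big\lfloor\frac n{N_*(t)+1}\Big\rfloor\qquad\text{for all }0<\varepsilon<\varepsilon_0 .$$
*The same bound holds for every unregularized optimal plan of these configurations, hence for some vertex of $\mathcal P$.*

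*Proof.* The details are in Appendix A.2. A forest can be cut at few nodes into pieces too small to carry a slow mode. The bound then passes to all plans because $\sum_k(s-\lambda_k)_+$ is a convex function of $P$. For the lower bound, we place short staircases along many rays from the origin. ∎

**The arithmetic law.** Evaluating $N_*$ gives our main result. For $t>0$, set
$$\Phi(t)=\max_{0\le r\le R}\ \min\Big\{\frac1{q_r},\ \ t\,q_{r+1}+\sqrt{t\log(2q_r)}\Big\}.\tag{3.1}$$

**Theorem 3.2 (Number of slow modes).** *For uniform marginals on $2\le n\le m$ points and all $\gamma\in(0,1]$,*
$$\frac1{38}\,n\,\Phi(\theta\gamma)\ \le\ M(\gamma)\ \le\ 72\,n\,\Phi(\theta\gamma).$$
*The lower bound is achieved by the planar configurations of Theorem 3.1.*

*Proof.* See Appendix A.3. ∎

Each convergent describes one way of producing slow modes. A cluster of $q_r$ rows nearly fills $p_r$ columns, and there is room for $n/q_r$ such clusters. The mismatch is about $1/q_{r+1}$, which gives the linear term. The square root describes diffusion along a staircase, whose average resistance per row is at least of order $\log(2q_r)$. The last convergent contributes exactly $d$ to $n\Phi$.

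**Exponentially slow modes.** At the very bottom of the spectrum, we can count exactly.

**Theorem 3.3.** *(i) If $n$ does not divide $m$, every plan satisfies*
$$\gamma_d\ge\frac{d}{2nm\log(en/d)},\qquad\frac1n\sum_{k=0}^{n-1}\gamma_k\ge\frac{\{\theta\}(1-\{\theta\})}{\theta}.$$

*(ii) For distinct points on the line and the quadratic cost, $\gamma_{d-1}(P_\varepsilon)=O(e^{-\kappa/\varepsilon})$ for some $\kappa>0$. If $n$ divides $m$, all $n$ gaps obey such a bound, for every cost with a unique optimal plan.*

*Proof.* See Appendix A.4. ∎

Consequently, the heuristic of CGV that $1-\rho_k$ is exponentially small can hold only for $k<d$. If $n\nmid m$, the spectrum does not accumulate at $\pm1$ as $\varepsilon\to0$, even after discarding the $m-n$ trivial zero eigenvalues of their operator $\mathbb K_\varepsilon$. These statements are about fixed finite samples and say nothing about continuous marginals.

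**The first gap.** For plain SK, the extremal plan can be identified exactly.

**Theorem 3.4.** *(i) The infimum of $\gamma_1(P_\varepsilon)$ over all costs and temperatures is $\gamma_1(S)$. Every configuration of distinct points on the line, with the quadratic cost, attains it in the limit $\varepsilon\to0$.*

*(ii) Let $n,m$ be coprime, and let $q\in[1,n/2]$ be the integer with $qm\equiv\pm1\pmod n$. Then*
$$\frac1{28\,nm\log(2q)}\le\gamma_1(S)\le\frac{576}{nm\log(2q)}.$$

*(iii) Consider coprime pairs with $n\to\infty$ and $\log(1/\|hq/n\|)=o(\log n)$ for each fixed integer $h\ge1$. Then, for each fixed $k\ge1$,*
$$\gamma_k(S)\sim\frac{\pi^2k^2}{2\,nm\log n}.$$
*The hypothesis holds whenever $m \bmod n$ avoids an exceptional set containing a proportion $o(1)$ of the classes coprime to $n$.*

*Proof.* See Appendix A.5. ∎

## 4. Consequences for the algorithm

Let $V\subset\mathbb R^n$ be a fixed subspace of dimension $\ell$ with $\mathbf 1\notin V$. One iteration of SK–NR($\ell$) consists of an SK sweep and a Newton step for $Q_\varepsilon^{\rm semi}$ along $V$. The Newton step is kept if it increases the objective.

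Near $f^*$, this iteration is a smooth map. Its *asymptotic rate* $\mathrm r(V)$ is the spectral radius of its Jacobian at $f^*$, modulo constants. We set $\rho_n=0$.

**Theorem 4.1 (Necessary and sufficient number of directions).** *Let the marginals be uniform and $\gamma\in(0,1]$.*

*(i) If $\ell+1\ge M(\gamma)$, then for every cost and every $\varepsilon$, the span $V_\ell(\varepsilon)$ of the $\ell$ lowest nonconstant modes satisfies $\mathrm r(V_\ell(\varepsilon))\le1-\gamma$. If $\ell+1<M(\gamma)$, there is an instance on which every $V$ has $\mathrm r(V)>1-\gamma$.*

*(ii) If $\ell+1<\frac1{38}n\Phi(\theta\gamma)$, then on the planar configurations of Theorem 3.1, every $V$ has $\mathrm r(V)>1-\gamma$ at every $\varepsilon<\varepsilon_0$. This applies in particular when $\ell+1<\frac1{46}\min\{n,\sqrt{nm\gamma}\}$.*

*Proof.* See Appendix A.6. ∎

**What a few directions can gain.** The subspace in (ii) may be chosen with full knowledge of the solution. No better rule for selecting it can therefore improve the worst case.

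On the line, the gain can be computed. Take sizes as in Theorem 3.4(iii), the quadratic cost and a fixed $\ell$. Letting $\varepsilon\to0$ and then $n\to\infty$, the best subspace multiplies the gap of SK by exactly $(\ell+1)^2$.

**Limitations of warm starts.** In practice, CGV compute the modes at a higher temperature $\varepsilon'$. Our lower bound covers this choice. Our upper bound cannot be extended to it, as the following example shows.

Fix $\ell\ge1$ and $\varepsilon'>0$, and put $k=\ell+1$. Index the rows by $(a,i)\in\{\pm1\}\times\{1,\dots,k\}$ and the columns by $(b,j)\in\{\pm1\}\times\{0,\dots,k\}$. Take the cost $\eta\mathbf 1_{a\ne b}+\mathbf 1_{i\ne j}$ with $\eta>0$.

Then $P_\varepsilon$ is the tensor product of the EOT plans of the two factors. By symmetry, $A$ has the following eigenvalues besides $1$:

- $\sigma^2=\tanh^2(\eta/2\varepsilon)$, on the function $a$;
- $\tau^2=\frac k{k+1}\Big(\frac{e^{1/\varepsilon}-1}{e^{1/\varepsilon}+k-1}\Big)^2$, on the $\ell$-dimensional space $W$ of mean-zero functions of $i$;
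- $\sigma^2\tau^2$, on $aW$.

Choose $\eta$ so small that $\sigma<\tau$ at $\varepsilon'$. Then $V_\ell(\varepsilon')=W$. For small $\varepsilon$ we have $\sigma>\tau$, so $\mathrm r(W)=\sigma^2\ge1-4e^{-\eta/\varepsilon}$, which is the rate of plain SK. A single exact mode gives the rate $\tau^2<1-1/(\ell+2)$.

## 5. Examples

**Explicit sample sizes.** Formula (3.1) produces very different behaviors.

**Corollary 5.1.** *For uniform marginals and $\gamma\in(0,1]$, the following hold.*

| Sizes | Worst-case count $M(\gamma)$ |
|---|---|
| $n$ divides $m$ | $=n$ |
| $m=n+1$ | $\asymp\min\{n,\ 1+n^2\gamma\}$ |
| $m\le2n$ and $a_1,\dots,a_R\le a$ | of order $d+n\sqrt{\gamma\log(e/\gamma)}$, with constants depending on $a$ |

*Moreover, let $m/n$ tend to an irrational $\vartheta>1$ with irrationality exponent $\mu\in[2,\infty]$. Put $F(\gamma)=\limsup M(\gamma)/n$ along this sequence. Then*
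$$\lim_{\gamma\to0}F(\gamma)=0,\qquad\liminf_{\gamma\to0}\frac{\log F(\gamma)}{\log\gamma}=\frac1\mu.$$

*Proof.* See Appendix A.7. ∎

Suppose that the limiting ratio is irrational. Then treating any fixed fraction of the modes, computed exactly, gives for large $n$ a rate bounded away from one, uniformly in the size, the cost and the temperature. For a fixed ratio $p/q$ in lowest terms, no fraction below $1/q$ can do so, by Theorem 3.3(ii).

**The sizes used by CGV.** Their Gaussian experiment has size $200\times400$, and its optimal plan is almost surely unique. All $199$ nontrivial modes therefore become exponentially slow, and no $\ell<199$ removes the slowdown.

Their single-cell problems have sizes $6507\times3815$ and $3815\times2982$, with greatest common divisors $1$ and $7$. With uniform weights, the first has no exponentially slow mode and the second has at most six. At these sizes the lower bound on $\gamma_d$ in Theorem 3.3 is below $10^{-7}$, so it is compatible with the speed-ups they observe.

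## 6. Conclusion

For uniform samples, we have determined up to absolute constants how many Newton directions are needed to guarantee a given asymptotic rate at all temperatures. Exact eigenvectors are the best fixed choice, planar point clouds are already the worst case up to constants, and the count is governed by the continued fraction of $m/n$.

Two questions remain open. We do not know whether the vertex bound $n/N_*(t)$ holds for every plan, without the factors of two. We also do not know how much of the worst-case count is present for random samples in dimension two and higher.

## Appendix A. Supplementary Material

### A.1. Preliminary inequalities

**Lemma A.1 (Rearrangement).** *Let $P\in\mathcal P$, and let $u^*$ be the nonincreasing rearrangement of $u\in\mathbb R^n$. Then $\langle u,Lu\rangle\ge\langle u^*,L_Su^*\rangle$. If $u$ has at most $N\le n-1$ nonzero entries, then*
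$$\langle u,Lu\rangle\ge\Lambda(N)|u|^2.\tag{A.1}$$

*Proof.* The function $\psi(x)=\{x\}(1-\{x\})$ is subadditive. Indeed, for $x,y\in[0,1]$, the quantity $\psi(x)+\psi(y)-\psi(x+y)$ equals $2xy$ if $x+y\le1$, and $2(1-x)(1-y)$ otherwise.

Relabel the rows so that $u=u^*$. Fix $k$ and put $s_j=\sum_{i\le k}P_{ij}\in[0,1]$. Since $\sum_js_j=k\theta$,
$$\sum_{i\le k<i'}(PP^T)_{ii'}=\sum_js_j(1-s_j)\ge\psi(k\theta)=c_k.$$
As $u$ is monotone, $(u_i-u_{i'})^2\ge\sum_{i\le k<i'}(u_k-u_{k+1})^2$. Inserting this in (2.2) and exchanging the sums gives the first claim.

For (A.1), replace each entry of $u$ by its absolute value, which does not increase (2.2). The rearranged vector vanishes from index $N+1$ on, so the first claim applies. ∎

Define
$$B(N)=\max_{1\le k\le N}\ k\sum_{j=k}^N\frac1{c_j}\in(0,\infty].$$
The next lemma is the discrete Hardy inequality. We include its short proof.

**Lemma A.2.** *We have $\frac1{4B(N)}\le\Lambda(N)\le\frac1{B(N)}$.*

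*Proof.* If $c_j=0$ for some $j\le N$, the indicator of $\{1,\dots,j\}$ shows that $\Lambda(N)=0$. Otherwise, put $z_k=\sum_{j=k}^N1/c_j$ and $z_{N+1}=0$.

The vector $v_i=z_{\max(i,k)}$ has energy $z_k$ and squared norm at least $kz_k^2$. This gives the upper bound.

For the lower bound, let $\Delta_j=v_j-v_{j+1}$. We have $1/(c_j\sqrt{z_j})\le2(\sqrt{z_j}-\sqrt{z_{j+1}})$, so Cauchy–Schwarz gives
$$v_i^2\le2\sqrt{z_i}\sum_{j\ge i}c_j\Delta_j^2\sqrt{z_j}.$$
Since $z_i\le B(N)/i$, we have $\sum_{i\le j}\sqrt{z_i}\le2\sqrt{jB(N)}$. Summing over $i$ and using $jz_j\le B(N)$ yields $|v|^2\le4B(N)\sum_jc_j\Delta_j^2$. ∎

**Lemma A.3 (Resistance of the staircase).**

*(a) If $q_r\le2N\le q_{r+1}<\infty$, then $B(N)\le16N^2\log(2q_r)+4Nq_{r+1}$.*

*(b) If $q_r\le N$, then $B(N)\ge\max\{\frac1{32}N^2\log(2q_r),\ \frac18Nq_{r+1}\}$.*

*Proof.* Write $p=p_r$, $q=q_r$ and $\delta=|q\theta-p|$, so that $|j\theta-jp/q|=j\delta/q$.

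(a) By (2.4), $j\delta\le1/2$ for all $j\le N$.

If $q\nmid j$, then $\|jp/q\|\ge1/q$. Hence $\|j\theta\|\ge\frac12\|jp/q\|$ and $1/c_j\le4/\|jp/q\|$. Over one period of length $q$, the sum of these values of $1/\|jp/q\|$ is at most $2qH_{\lfloor q/2\rfloor}\le2q\log(2q)$. The interval $[1,N]$ is covered by $\lceil N/q\rceil\le2N/q$ periods. These indices therefore contribute at most $16N^2\log(2q)$ to $B(N)$.

If $j=sq\in[k,N]$, then $\|j\theta\|=s\delta\ge k\delta/q$. There are at most $N/q$ such indices. They contribute at most $2N/\delta\le4Nq_{r+1}$ to $k\sum_{j=k}^N1/c_j$.

(b) Both bounds are nondecreasing in $r$, so we may assume $q_r\le N<q_{r+1}$. Then $c_j\le\|jp/q\|+1/q$ for $j\le N$. Put $J=q\lfloor N/q\rfloor\ge N/2$ and $k=\lceil J/2\rceil\ge N/4$.

The quantity $\|jp/q\|$ is $q$-periodic in $j$ and invariant under $j\mapsto J-j$. Therefore
$$\sum_{j=k}^J\frac1{c_j}\ge\frac12\cdot\frac Jq\sum_{s=0}^{q-1}\frac q{\min(s,q-s)+1}\ge\frac J2H_q\ge\frac N8\log(2q),$$
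where we used $H_q\ge\log(q+1)\ge\frac12\log(2q)$.

Next, $[k,J]$ contains at least $J/(2q)$ multiples of $q$, and each satisfies $c_j\le J\delta/q$. Hence the same sum is also at least $1/(2\delta)\ge q_{r+1}/2$. Multiplying both estimates by $k\ge N/4$ proves (b). ∎

### A.2. Proof of Theorem 3.1

**Step 1: Vertices.** Let $P$ be a vertex and $s>0$. We show that
$$\#\{k:\lambda_k<s\}\le n/N_*(s).\tag{A.2}$$
This is trivial if $N_*(s)=1$. Otherwise put $N=N_*(s)-1$, so that $1\le N\le n-1$ and $\Lambda(N)\ge s$.

Root each tree of the support. While some tree contains more than $N$ rows, choose a deepest node whose subtree contains more than $N$ rows. Add this node to a set $Z$, and set its subtree aside. Each step sets aside at least $N+1$ rows, so $\#Z\le n/(N+1)$. Once the nodes of $Z$ are deleted from the support, every connected component has at most $N$ rows.

Let $U$ be the space of vectors $u$ such that $u_i=0$ for each row $i\in Z$ and $(P^Tu)_j=0$ for each column $j\in Z$. Its codimension is at most $\#Z$. Write $u\in U$ as the sum of its restrictions $u^G$ to the components $G$.

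A column $j$ of a component $G$ is adjacent only to rows of $G$ or of $Z$. Thus $(P^Tu)_j=(P^Tu^G)_j$. The columns in $Z$ contribute nothing to $|P^Tu|^2$, so $|P^Tu|^2\le\sum_G|P^Tu^G|^2$. By (2.2) and (A.1),
$$\langle u,Lu\rangle\ge\sum_G\langle u^G,Lu^G\rangle\ge s|u|^2\qquad(u\in U).$$
The min-max principle gives (A.2).

**Step 2: All plans.** We have
$$\sum_k(s-\lambda_k)_+=\max_{0\preceq X\preceq\mathrm{Id}}\big[(s-\theta)\operatorname{tr}X+\operatorname{tr}(P^TXP)\big].$$
Each bracket is a convex function of $P$. The left side is therefore convex, and its maximum over $\mathcal P$ is attained at a vertex. By (A.2), every plan satisfies
$$\sum_k(s-\lambda_k)_+\le\frac{s\,n}{N_*(s)}.\tag{A.3}$$
Take $s=2t$. Each eigenvalue below $t$ contributes at least $t$ to the left side. Together with (A.2), this proves (i).

**Step 3: A planar star.** Put $N=N_*(t)$, $K=\lfloor n/(N+1)\rfloor$ and $N'=\lceil N\theta\rceil$. We may assume $K\ge1$. Note that $KN<n$ and $KN'\le K(N+1)\theta\le m$.

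Choose distinct unit vectors $e_1,\dots,e_K\in\mathbb R^2$ and set
$$x_{a,i}=e_a/i\quad(1\le i\le N),\qquad y_{a,j}=e_a/j\quad(1\le j\le N').$$
Place all remaining points at the origin.

The optimal plans are those that maximize $\sum P_{xy}\langle x,y\rangle$. This sum is at most $\sum P_{xy}|x||y|$. The latter depends only on the induced coupling of the radii, and its unique maximizer among such couplings is the monotone one. That coupling sends mass $KS_{ij}$ from radius $1/i$ to radius $1/j$, and no mass from radius $1/i$ to radius $0$.

Both bounds can be attained together. Copy the first $N$ rows of $S$ onto each ray, and let the rows at the origin fill the remaining capacity. Hence every optimal plan $P$ attains both.

It follows that row $(a,i)$ of $P$ charges only columns $(a,j)$ with $S_{ij}>0$. Moreover, each column $(a,j)$ with $j\le\lfloor N\theta\rfloor$ is filled entirely by rows of its own ray. So the block of $P$ on each ray has the same row and column sums as the first $N$ rows of $S$, and its support is contained in theirs. A matrix supported on a given forest is determined by its row and column sums, as one sees by removing leaves. Each block therefore equals the first $N$ rows of $S$.

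Let $v$ be a minimizer in the definition of $\Lambda(N)$, and let $v^a$ be its copy on ray $a$. The vectors $v^a$ have disjoint supports, and so do the vectors $P^Tv^a$. By (2.2) and (2.3), the Rayleigh quotient of $L$ equals $\Lambda(N)<t$ on their span. Thus $\mathcal N(P,\gamma)\ge K$ for every optimal plan.

**Step 4: Openness.** The set $\mathcal U=\{P:\mathcal N(P,\gamma)\ge K\}$ is open in $\mathcal P$. Suppose that (ii) fails. Then there are configurations converging to the star, temperatures $\varepsilon_\nu\ge0$ tending to zero, and corresponding optimal plans outside $\mathcal U$.

The entropy is bounded on $\mathcal P$, so any limit point of these plans is optimal for the star. It also lies outside $\mathcal U$, which contradicts Step 3. ∎

### A.3. Proof of Theorem 3.2

Put $t=\theta\gamma$, $\varphi=\Phi(t)\in(0,1]$ and $T_r=tq_{r+1}+\sqrt{t\log(2q_r)}$.

**Step 1: Upper bound.** We claim that $N_*(2t)>1/(36\varphi)$. This is clear if $N:=\lfloor1/(36\varphi)\rfloor$ is zero.

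Otherwise, let $r$ be the largest index with $q_r\le2N$. Then $1/q_r>\varphi$, so the definition of $\Phi$ forces $T_r\le\varphi$. In particular, $q_{r+1}\le\varphi/t<\infty$ and $\log(2q_r)\le\varphi^2/t$. Lemma A.3(a) gives
$$tB(N)\le16(N\varphi)^2+4N\varphi\le\frac1{81}+\frac19<\frac18.$$
By Lemma A.2, $\Lambda(N)>2t$. Hence $N_*(2t)\ge N+1$, which proves the claim. Theorem 3.1(i) now yields $M(\gamma)\le72n\varphi$.

**Step 2: Lower bound.** Let $r$ attain the maximum in (3.1), so that $q_r\le1/\varphi$ and $T_r\ge\varphi$. Then $tq_{r+1}\ge\varphi/2$ or $t\log(2q_r)\ge\varphi^2/4$.

Take $N=\lceil17/\varphi\rceil\ge q_r$. Lemma A.3(b) gives $tB(N)\ge17/16$ in the first case and $tB(N)\ge289/128$ in the second. In both cases $\Lambda(N)<t$, so $N_*(t)+1\le19/\varphi$.

The count $\mathcal N$ is always at least one. The configurations of Theorem 3.1(ii) therefore satisfy
$$\mathcal N(P_\varepsilon,\gamma)\ge\max\{1,\lfloor n\varphi/19\rfloor\}\ge n\varphi/38.\qquad∎$$

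### A.4. Proof of Theorem 3.3

(i) Put $n'=n/d\ge2$. For $1\le j<n'$, the numbers $\{j\theta\}$ run through $1/n',\dots,(n'-1)/n'$. Hence $\sum_{j<n'}1/c_j=2n'H_{n'-1}$.

In the definition of $\Lambda(n'-1)$, Cauchy–Schwarz bounds each $v_i^2$ by this sum times the energy. Therefore
$$s:=\Lambda(n'-1)\ge\frac1{2n'^2\log(en')},\qquad N_*(s)=n'.$$
Since $\lambda_0=0$, inequality (A.3) gives
$$s+d(s-\lambda_d)\le\sum_{k=0}^d(s-\lambda_k)\le sd.$$
Thus $\gamma_d\ge s/(d\theta)$, which gives the first bound because $d\theta n'^2=nm/d$.

For the second bound, (A.1) gives $L_{ii}\ge\Lambda(1)=c_1$. Hence $\theta\sum_k\gamma_k=\operatorname{tr}L\ge nc_1$.

(ii) The path (2.3) has exactly $d$ components, so $\gamma_{d-1}(S)=0$. The gaps are Lipschitz functions of the plan, and (2.1) gives the first claim.

If $n\mid m$, the margins of $\mathcal P$ are integers, so its vertices are integral. Each column of a vertex then meets a single row, and $L=0$. A unique optimal plan is a vertex, so (2.1) gives the second claim. ∎

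### A.5. Proof of Theorem 3.4

**Step 1: Extremality.** Rearrangement preserves the mean and the norm. Lemma A.1 therefore gives $\lambda_1(P)\ge\lambda_1(S)$ for every plan. For ordered points on the line, $P_\varepsilon\to S$. This proves (i).

**Step 2: Order of magnitude.** For coprime sizes, $q_R=n\ge2q_{R-1}$ and $q_{R-1}m-p_{R-1}n=\pm1$. Thus $q=q_{R-1}$. Put $N=\lfloor n/2\rfloor\ge\max\{q,n/3\}$. We claim that
$$\Lambda(N)\le\lambda_1(S)\le2\Lambda(N).$$

For the left inequality, take $u$ of mean zero and subtract a median, which does not decrease its norm. The positive and negative parts each have at most $N$ nonzero entries, and their energies add up to at most that of $u$. Apply (A.1) to both.

For the right inequality, extend a minimizer $v$ for $\Lambda(N)$ by $u_k=v_k=-u_{n+1-k}$ for $k\le N$, with a zero middle entry if $n$ is odd. Then $u$ has mean zero and $|u|^2=2|v|^2$. Since $c_{n-k}=c_k$, its energy is at most four times that of $v$.

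Lemma A.3 with $r=R-1$ gives
$$\frac1{288}n^2\log(2q)\le B(N)\le4n^2\log(2q)+2n^2\le7n^2\log(2q).$$
Lemma A.2 and the identity $\theta n^2=nm$ now prove (ii).

**Step 3: A Green function representation.** Write $L_S=D^T\operatorname{diag}(c)D$, where $(Du)_k=u_k-u_{k+1}$. Let $b_x=\mathbf 1_{[0,x]}-x\in L^2(0,1)$, so that $\langle b_x,b_y\rangle=\min(x,y)-xy$. The matrix $DD^T$ is the discrete Dirichlet Laplacian, and
$$(DD^T)^{-1}_{jj'}=n\langle b_{j/n},b_{j'/n}\rangle.$$

The nonzero eigenvalues of $L_S$ are those of $\operatorname{diag}(c)^{1/2}DD^T\operatorname{diag}(c)^{1/2}$. The inverse of this matrix is $n$ times the Gram matrix of the vectors $c_j^{-1/2}b_{j/n}$. Hence $1/\lambda_k$ is the $k$-th largest eigenvalue of
$$2n^2H_{n-1}\int b_x\otimes b_x\,d\nu_n(x),\qquad\nu_n=\frac1{2nH_{n-1}}\sum_{j=1}^{n-1}\frac{\delta_{j/n}}{c_j}.\tag{A.4}$$
Here $\nu_n$ is a probability measure on $\mathbb R/\mathbb Z$.

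**Step 4: Equidistribution of the resistance.** If $s=jm\bmod n$, then $1/c_j=n/s+n/(n-s)$ and $j\equiv\pm qs\pmod n$. The Fourier coefficients of $\nu_n$ are therefore
$$\widehat{\nu_n}(h)=\frac1{H_{n-1}}\sum_{s=1}^{n-1}\frac{\cos(2\pi sx)}s,\qquad x=\frac{hq}n.$$
The terms with $s\le1/\|x\|$ contribute at most $1+\log(1/\|x\|)$ in absolute value to the sum. By Abel summation, the remaining terms contribute at most $1$.

Under the hypothesis of (iii), all coefficients with $h\ne0$ thus tend to zero, and $\nu_n$ converges weakly to Lebesgue measure. The map $x\mapsto b_x\otimes b_x$ is norm continuous on $\mathbb R/\mathbb Z$, because $b_0=b_1=0$. So the integral in (A.4) converges in operator norm.

The nonzero eigenvalues of its limit are those of the kernel $\min(x,y)-xy$, namely $1/(\pi^2k^2)$. Hence $\lambda_k\sim\pi^2k^2/(2n^2\log n)$. Dividing by $\theta$ gives the stated equivalent.

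**Step 5: Almost all sizes.** Call a class $m$ exceptional if $\|hq/n\|\le1/\log n$ for some $1\le h\le\log\log n$. Nonexceptional classes satisfy the hypothesis of (iii).

For each $h$, at most $2n/\log n+h$ residues $y$ satisfy $\|hy/n\|\le1/\log n$. Inversion permutes the classes coprime to $n$, so there are $O(n\log\log n/\log n)$ exceptional classes. This is negligible compared with Euler's totient of $n$, which is at least a constant times $n/\log\log n$. ∎

### A.6. Proof of Theorem 4.1

**Step 1: Linearization.** Since $P_\varepsilon$ is positive, $\langle u,Lv\rangle$ is an inner product on $E=\mathbb R^n/\mathbb R\mathbf 1$. Near $f^*$, the Hessian $\mathcal H$ of $Q_\varepsilon^{\rm semi}$ is therefore uniformly negative definite on $V$.

A Newton increment $\Delta$ changes the objective by $-\frac12\langle\Delta,\mathcal H\Delta\rangle+O(|\Delta|^3)$. So every nonzero increment is accepted near $f^*$, and the iteration is smooth there.

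The gradient vanishes at $f^*$. The Jacobian of the Newton step at $f^*$ is thus the $L$-orthogonal projector $\Pi$ of $E$ onto the $L$-orthogonal complement $V^\perp$ of $V$. The Jacobian of the full iteration is $\Pi A$.

**Step 2: The best subspace.** For this inner product, $A$ is self-adjoint with eigenvalues $\rho_1^2,\dots,\rho_{n-1}^2$. The operators $\Pi A$ and $\Pi A\Pi$ have the same spectral radius. It is the largest Rayleigh quotient of $A$ on $V^\perp$, a space of codimension $\ell$ in $E$. By the min-max principle,
$$\mathrm r(V)\ge\rho_{\ell+1}^2,\qquad\text{with equality for }V=V_\ell(\varepsilon).$$

**Step 3: Conclusion.** The inequality $\rho_{\ell+1}^2\le1-\gamma$ is equivalent to $\mathcal N(P_\varepsilon,\gamma)\le\ell+1$. This gives (i), and Theorem 3.2 gives the first claim of (ii).

The term $r=0$ in (3.1) shows that $n\Phi(\theta\gamma)\ge\min\{n,\sqrt{nm\gamma\log2}\}$. Since $38/\sqrt{\log2}<46$, the last claim follows. ∎

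### A.7. Proof of Corollary 5.1

**Step 1: The table.** The first row follows from Theorem 3.3(ii). In the other two rows $\theta\le2$, so $\Phi(\gamma)\le\Phi(\theta\gamma)\le2\Phi(\gamma)$.

If $m=n+1$, then $q_0=1$ and $q_1=q_R=n$. Thus
$$n\Phi(\gamma)=\max\big\{1,\ \min\{n,\ n^2\gamma+n\sqrt{\gamma\log2}\}\big\}.$$
The second row follows from $n\sqrt\gamma\le1+n^2\gamma$.

For the third row, put $s=\sqrt{\gamma\log(e/\gamma)}\in[\sqrt\gamma,1]$. Separating the cases $q\ge1/s$ and $q<1/s$ gives
$$\min\{1/q,\ \sqrt{\gamma\log(2q)}\}\le s\qquad(q\ge1).\tag{A.5}$$
For $r<R$ we have $q_{r+1}\le(a+1)q_r$, so $\min\{1/q_r,\gamma q_{r+1}\}\le\sqrt{(a+1)\gamma}$. The terms of $\Phi(\gamma)$ with $r<R$ are therefore $O_a(s)$, while the last term equals $d/n$.

Conversely, take the largest $r$ with $q_r\le1/s$. If $r=R$, then $\Phi(\gamma)\ge s$. Otherwise $q_r>1/((a+1)s)$. Since $s=O(\gamma^{1/4})$ and $q_r\ge1$, the quantity $\log(2q_r)$ is then at least a constant times $\log(e/\gamma)$. So the $r$-th term is at least a constant times $s$, with constants depending only on $a$.

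**Step 2: Irrational limits.** Define $\Phi_\vartheta$ by (3.1), using the infinite expansion of $\vartheta$. Any fixed number of partial quotients of $m/n$ eventually agree with those of $\vartheta$. Moreover, the $r$-th term of (3.1) is at most $1/q_r\le2^{-(r-1)/2}$.

It follows that $\Phi(\theta\gamma)\to\Phi_\vartheta(\vartheta\gamma)$, so $F(\gamma)\asymp\Phi_\vartheta(\vartheta\gamma)$ by Theorem 3.2. The same tail bound shows that $\Phi_\vartheta(t)\to0$ as $t\to0$.

Recall that $\mu=1+\limsup_r\log q_{r+1}/\log q_r$. At $t=1/(q_rq_{r+1})$ we have $\Phi_\vartheta(t)\ge1/q_r$. Hence the lower limit in the statement is at most $1/\mu$. It is also nonnegative, which settles the case $\mu=\infty$.

If $\mu<\mu'<\infty$, then $q_{r+1}\le Cq_r^{\mu'-1}$ for some $C$ and all $r$. Thus $\min\{1/q_r,tq_{r+1}\}\le(Ct)^{1/\mu'}$. Together with (A.5) and $\mu'>2$, this gives $\Phi_\vartheta(t)=O(t^{1/\mu'})$. Letting $\mu'$ decrease to $\mu$ completes the proof. ∎
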